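# Disease eradication on a network game: the critical empathy on scale-free networks with exponent two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SIS network game of Eksin, Shamma and Weitz, sick individuals isolate out of empathy and healthy individuals isolate out of risk aversion. The known bounds on the empathy needed to stop the disease count only the infections caused by a first case. We treat the whole epidemic, assuming fixed infection and healing probabilities and that one sick contact does not make a healthy individual isolate. On every network, transmission becomes confined to an explicit core, which gives a spectral condition for eradication. On Norros–Reittu networks with $n$ individuals and degree exponent two, we find the least empathy that guarantees fast eradication for all admissible levels of risk aversion, all initial states and all equilibria. It is $(1+o(1))/\log\log n$ times the payoff from socializing. A constant factor above this level, the disease disappears in $n^{o(1)}$ steps. A constant factor below it, and for weak enough risk aversion, a random initial infection of density $(\log\log n)^{-1/2}$ lasts $\exp(n^{1-o(1)})$ steps, although the degree-biased reproduction number tends to zero.

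---

A contact between a sick and a healthy person is harmless if either of them stays home. Each may therefore leave the precaution to the other. Who ends up taking it depends on the prevalence of the disease, so behavior at the start of an outbreak can be a poor guide to behavior later on.

Eksin, Shamma and Weitz [1] modeled this interaction as a daily game coupled to susceptible-infected-susceptible (SIS) dynamics. They bounded two reproduction numbers in terms of the empathy of the sick, and derived critical levels of empathy for scale-free networks with exponent two. Their evidence that these levels also predict eradication from a large outbreak is numerical. The review [2] surveys related games, and [3] analyzes learning dynamics in a well-mixed population.

Rigorous extinction times are known for other SIS processes. Without behavior, a small spectral radius forces fast extinction [4], whereas high-degree individuals sustain the infection on power-law networks [5, 6]. The closest results with behavior concern transmission rates that decrease with degree [7] and isolation imposed by healthy neighbors [8]. In those models the response is a prescribed local rule. In the game it is an equilibrium, which can depend on the entire network and need not be unique.

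Here we replace the first-generation bounds of [1] by theorems on eradication from every initial state, and we determine the worst-case critical empathy on a scale-free network with exponent two. It is asymptotically smaller than the level obtained from the ordinary reproduction number, and larger than the level obtained from the degree-biased one. No mean-field approximation is used.

## 1 Model

We use the model of [1]. The population $V=\{1,\dots,n\}$ forms an undirected network $G$ with neighborhoods $\mathcal N_v$. At time $t=0,1,\dots$, individual $v$ is healthy ($s_v(t)=0$) or infected ($s_v(t)=1$) and chooses an activity level $a_v(t)\in[0,1]$. Given the past and these actions, the states are updated independently. An infected individual heals with probability $\delta$, and a healthy individual $v$ is infected with probability

$$1-\prod_{u\in\mathcal N_v}\big(1-\beta a_v(t)a_u(t)s_u(t)\big).\tag{1}$$

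The parameters $\beta,\delta\in(0,1)$ are fixed. The disease is *eradicated* when everyone is healthy.

### 1.1 Individual preferences: loads and equilibrium play

The *load* of $v$ is the sum of $a_u$ over the neighbors $u$ whose state differs from that of $v$. Up to a positive factor, the utility of $v$ is $a_v(c_0-c_1\cdot\text{load})$ when healthy and $a_v(c_0-c_2\cdot\text{load})$ when infected. The positive constants $c_0,c_1,c_2$ measure socialization, risk aversion and empathy. As in the reproduction number theorems of [1], **we assume $c_1<c_0$ throughout**. Put

$$K=c_0/c_2,\qquad L=c_0/c_1>1.$$

In a Nash equilibrium, an infected individual plays $1$ if its load is below $K$ and $0$ if its load is above $K$. A healthy individual does the same with $L$ in place of $K$. Equilibria exist [1, Appendix B].

An *equilibrium play* selects an equilibrium $a(t)\in[0,1]^n$ at each time, possibly depending on the history. This includes every myopic Markov perfect equilibrium of [1].

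### 1.2 Contact network: degree exponent two

Our scale-free network $G_n$ is a Norros–Reittu graph [9]. Individual $v$ has weight $w_v=n/v$. With $W=\sum_v w_v$, each pair $uv$ is an edge independently with probability $1-e^{-w_uw_v/W}$. The limiting degree distribution satisfies $P(k)\sim k^{-2}$, and the mean degree is of order $\log n$. We write *w.h.p.* for "with probability tending to one as $n\to\infty$."

## 2 Results

### 2.1 Eradication on an arbitrary network

For $v\in U\subseteq V$, call $u\in V$ a *private neighbor of $v$ relative to $U$* if $\mathcal N_u\cap U=\{v\}$. Start with $U=V$. In each round, delete from $U$ all members with more than $K$ private neighbors. We call the set that remains the *core*.

After a transient, only members of the core ever transmit. As a result, the disease is eradicated from every initial state and under every equilibrium play, in logarithmic time after the transient, if

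$$\beta\lambda_{\rm core}/\delta$$

is bounded by a constant below one (Theorem 1, Appendix A). Here $\lambda_{\rm core}$ is the spectral radius of the network induced on the core. It never exceeds the spectral radius of $G$. On a star with more than $K$ leaves, the two are $0$ and $\sqrt{n-1}$.

### 2.2 Critical empathy on a scale-free network

Call $c$ *sufficient* for $G$ if the disease is eradicated within $n$ steps with probability at least $1/2$, for all $c_2\ge c$, all $c_1\in(0,c_0)$, all initial states and all equilibrium plays. The *critical empathy* $c_2^*(G)$ is the infimum of the sufficient values. Like the levels proposed in [1], it does not involve $c_1$.

Our main result is that, for all fixed $\beta,\delta\in(0,1)$,

$$\boxed{\;c_2^*(G_n)=(1+o(1))\,\frac{c_0}{\log\log n}\quad\text{w.h.p.}\;}\tag{2}$$

(Corollary 1, Appendix G). It follows from two bounds on the eradication time.

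If $K\le\kappa\log\log n$ with $\kappa<1$ fixed, eradication takes $n^{O(1/\log\log n)}$ steps w.h.p. This holds uniformly in $c_1$, the initial state and the play (Theorem 2, Appendix C).

For the converse, let

$$p_0=\frac{\beta(1-\delta)}{\beta+\delta-\beta\delta},\qquad p_*=\max\{p_0,\;1-CL^{-1/4}\},\tag{3}$$

where $C\ge2$ is a constant, depending only on $\beta$ and $\delta$, supplied by Lemma 7. Fix $c_1$ and $\kappa>1/p_*$, and let $K=\kappa\log\log n$. Then a random initial infection of density $(\log\log n)^{-1/2}$ lasts $\exp(n/(\log n)^{1+o(1)})$ steps w.h.p., under every equilibrium play (Theorem 3, Appendix F).

### 2.3 Comparison with $R_0$ and $R_*$

The bounds of [1], for a first case chosen uniformly or in proportion to degree, are

$$R_0\le\frac\beta\delta\sum_{k\le K}kP(k),\qquad R_*\le\frac\beta\delta\,\frac{\sum_{k\le K}k^2P(k)}{\sum_k kP(k)}.\tag{4}$$

For exponent two, [1] derives from them the empathy levels $c_0/(e^{2\delta/\beta}-1)$ and $\beta c_0/(\delta\log n)$.

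By (2), the first level is larger than necessary by an unbounded factor, and the second is not sufficient. In the setting of Theorem 3, (4) gives $R_*=O(K^2/\log n)\to0$, and yet the disease persists.

## 3 Discussion

The failure of $R_*$ comes from free-riding by the sick. With exponent two, most contacts lead to individuals of very large degree. Once the disease is established, these individuals isolate. A sick person of weight $w$ then has only about $w\log\log n/\log n$ contacts left to protect, and stays active up to $w\approx K\log n/\log\log n$. The individuals of weight at most $x\log n$ form a network with branching number $x$. This suggests the threshold $K\approx\log\log n$, which the appendices establish.

Our results are asymptotic and do not conflict with the simulations on 100 individuals in [1]. Persistence is proved for fixed $\kappa$ and the stated initial distribution. We do not prove that eradication is monotone in empathy, and (2) does not require it. When $c_1$ is held fixed, we determine the critical empathy only up to the factor $p_*$. The exact constant in that case, and the behavior for other degree exponents, are left open.

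## Appendix A. Eradication bound

Call $v$ *silent* at time $t$ if $a_v(t)s_v(t)=0$. Put

$$t_K=\big\lceil 3\min(\delta,1-\beta)^{-K-1}\log n\big\rceil.$$

**Lemma 1.** *Suppose that, given the history up to time $t$, everyone outside $U$ is almost surely silent from time $t$ on. Let $v\in U$, and take private neighbors relative to $U$.*

*(i) If more than $K$ private neighbors of $v$ are healthy at a time $t'\ge t$, then $v$ is silent from time $t'$ on.*

*(ii) If $v$ has more than $K$ private neighbors, such a time occurs by $t+t_K$ with probability at least $1-n^{-3}$.*

*Proof.* A healthy private neighbor has load at most $1<L$, so it plays $1$. In (i), $v$ is therefore healthy or has load above $K$, and it is silent in either case. Its healthy private neighbors then have only silent neighbors and remain healthy. Induction on time proves (i).

For (ii), fix $\lfloor K\rfloor+1$ private neighbors. After any step they are all healthy with conditional probability at least $\min(\delta,1-\beta)^{K+1}$. ∎

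**Theorem 1.** *Let $G$ be any network, and suppose its core is reached in $R$ rounds. For every initial state and equilibrium play, with probability at least $1-n^{-2}$, everyone outside the core is silent from time $Rt_K$ on. If $\beta\lambda_{\rm core}<\delta$, then with probability at least $1-3n^{-2}$ the disease is eradicated by time*

$$Rt_K+2\left\lceil\frac{3\log n}{\delta-\beta\lambda_{\rm core}}\right\rceil.$$

*Proof.* Apply Lemma 1 round by round. Each individual is deleted at most once, which gives the first claim.

We then use the linear comparison of [4]. Let $A$ be the adjacency matrix of the core. After the transient, the vector $x(t)$ of infection probabilities in the core satisfies

$$x(t+1)\le((1-\delta)I+\beta A)\,x(t).$$

After $j$ steps its sum is at most $n(1-\delta+\beta\lambda_{\rm core})^j$. This is at most $n^{-2}$ for $j=\lceil3\log n/(\delta-\beta\lambda_{\rm core})\rceil$. Once the core is healthy there are no new infections, and everyone else heals within $j$ further steps with probability at least $1-n^{-2}$. ∎

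## Appendix B. Network estimates

From now on $G=G_n$ and $n$ is large. Write

$$H=\sum_{i\le n}\frac1i,\qquad W=nH,\qquad \ell=\log\log n=\log H+o(1).$$

Let $w(S)$ denote the total weight of a set $S$. Uniformly for $1\le x\le x'\le n^{1/3}$,

$$\sum_{x<w_v\le x'}w_v=n\Big(\log\frac{x'}x+o(1)\Big),\qquad \sum_{x<w_v\le x'}w_v^2=n(x'-x+o(1)).\tag{5}$$

Let $V_0=\{v:w_v\le H^3\}$, so that $w(V_0)\le4n\ell$. A tree $\mathcal T$ on a subset of $V$ lies in $G$ with probability at most

$$\pi(\mathcal T)=\prod_{uv\in E(\mathcal T)}\frac{w_uw_v}W.$$

We use the standard Chernoff bounds for sums of independent bounded variables.

**Lemma 2.** *Let $S$ be a deterministic set of individuals of weight at most $H/\ell^2$. Suppose that $w(S)=(1-o(1))n\ell$ and that at least $n/3$ members of $S$ have weight at most $2$. For $v\in V_0$, let $X_v$ count the neighbors of $v$ in $S$ that have degree one in $G[V_0]$. There is an event $\mathcal E$, holding w.h.p., with the following properties.*

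*(i) On $\mathcal E$, each $v\notin V_0$ has at least $H$ neighbors in $S$ of degree one in $G$.*

*(ii) For each fixed $\eta\in(0,1)$ there is $c>0$ such that, for every tree $\mathcal T$ on at most $H$ members of $V_0$ and every set $J$ of its vertices,*

$$\mathbb P\Big(\mathcal E,\ \mathcal T\subseteq G,\ X_v\le(1-\eta)\frac{\ell w_v}H\text{ for all }v\in J\Big)\le\pi(\mathcal T)\,e^{-c\ell w(J)/H}.$$

*Proof.* Individuals of weight at most $2$ are isolated with probability at least $e^{-2}$, and these events have covariances $O(1/W)$. Hence w.h.p. $S$ contains at least $n/30$ isolated individuals.

Fix $v\notin V_0$ and condition on $G-v$. If $n/30$ members of $S$ are isolated there, each is joined to $v$ independently with probability at least $H^2/(2n)$. Fewer than $H$ are joined with probability $e^{-\Omega(H^2)}=o(1/n)$. So the property in (i) holds w.h.p.

A member of $S$ has a neighbor in $V_0$ with probability at most $4/\ell$. By Markov's inequality, such members have total weight at most $n\sqrt\ell$ w.h.p. Let $\mathcal E$ be the event that this bound and the property in (i) both hold.

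For (ii), condition on the graph $G[V_0]$ with the vertices of $\mathcal T$ removed. Let $Y$ be the set of its isolated vertices in $S$. Since $w(\mathcal T)\le H^4$, the event $\mathcal E$ requires $w(Y)=(1-o(1))n\ell$.

Each $u\in Y$ has exactly one neighbor in $\mathcal T$, and that neighbor lies in $J$, with probability $(1-o(1))w_uw(J)/W$. These events are independent of each other and of the edges of $\mathcal T$. The number that occur is at most $\sum_{v\in J}X_v$ and has mean $(1-o(1))\ell w(J)/H$. The Chernoff bound gives (ii). ∎

The next lemma is a generating-function form of the tree-graph bound of Aizenman and Newman [10].

**Lemma 3.** *Let $U\subseteq V_0$ be random, let $\mathcal F$ be an event, and let $f_v\ge0$. Suppose that every tree $\mathcal T$ on at most $m$ members of $V_0$ satisfies*

$$\mathbb P(\mathcal F,\ \mathcal T\subseteq G[U])\le\pi(\mathcal T)\prod_{v\in\mathcal T}f_v.$$

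*Suppose also that $\sigma,\zeta>0$ satisfy*

$$\sum_{u\in V_0}\frac{w_u}Wf_u\big[(1+\sigma)e^{\zeta w_u}-1\big]\le\zeta.\tag{6}$$

*Then the probability that $\mathcal F$ holds and $v$ lies in a component of $G[U]$ of size at least $m$ is at most $f_ve^{\zeta w_v}(1+\sigma)^{1-m}$.*

*Proof.* Consider trees rooted at $v$, with at most $m$ vertices, in which some non-root vertices are marked, including all non-root leaves. Let $\Sigma$ be the sum of $\sigma^{\#\text{marks}}$ over the marked trees in $G[U]$.

If the component of $v$ has size at least $m$, it contains an $m$-vertex tree through $v$. Each subset of its other $m-1$ vertices spans, together with $v$, a different marked tree. Hence $\Sigma\ge(1+\sigma)^{m-1}$.

Give a marked tree the value $\sigma^{\#\text{marks}}\pi(\mathcal T)\prod f_u$. We claim that the possible branches below a vertex $z$ have total value at most $\zeta w_z$, and argue by induction on their depth. A branch begins with a child $u$, which contributes $w_zw_uf_u/W$. If $u$ is marked, it carries any set of branches, and these choices contribute at most $\sigma e^{\zeta w_u}$. Otherwise it carries a nonempty set, and these contribute at most $e^{\zeta w_u}-1$. So (6) proves the claim.

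It follows that $\mathbb E[\Sigma;\mathcal F]\le f_ve^{\zeta w_v}$. Apply Markov's inequality. ∎

## Appendix C. Eradication bound, scale-free

**Theorem 2.** *Fix $\beta,\delta,\kappa\in(0,1)$. There is $C'$ such that w.h.p. $G_n$ has the following property. For all $K\le\kappa\log\log n$, all $c_1\in(0,c_0)$, all initial states and all equilibrium plays, the disease is eradicated within $n^{C'/\log\log n}$ steps with probability at least $1-1/n$.*

*Proof.* Apply Lemma 2 with $S=\{v:w_v\le H/\ell^2\}$, and put $m=\lceil3H/\ell\rceil$. Define three nested sets:

- $U_1=\{v\in V_0:X_v\le\kappa\ell\}$.
- $U_2$ is the union of the components of $G[U_1]$ of size at least $m$.
- $U_3$ consists of the members of $U_2$ with at most $\ell$ private neighbors relative to $U_2$.

*The set $U_2$ is small.* Fix $b\in(\kappa,1)$ and $\epsilon>0$ with $be^\epsilon<1$. By Lemma 2(ii), the first hypothesis of Lemma 3 holds for $U_1$ and $\mathcal E$, with $f_v=1$ if $w_v\le bH$ and $f_v=e^{-c\ell w_v/H}$ otherwise.

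Take $\zeta=\epsilon/H$. Then $f_ue^{\zeta w_u}\le e^\epsilon$ for all $u$. Applying (5) to consecutive weight intervals of length $bH$ gives

$$\sum_{u\in V_0}\frac{w_u^2}Wf_ue^{\zeta w_u}\le be^\epsilon+o(1).$$

Since $(1+\sigma)e^x-1\le(x+\sigma)e^x$, the left side of (6) is at most

$$\zeta(be^\epsilon+o(1))+4e^\epsilon\sigma\ell/H.$$

Thus (6) holds with $\sigma=c'/\ell$ for a small constant $c'>0$. Lemma 3 gives $\mathbb P(\mathcal E,v\in U_2)\le e^{-\Omega(H/\ell^2)}$. By Markov's inequality, the event

$$\mathcal F=\{w(U_2)\le We^{-H/\ell^3}\}$$

holds w.h.p.

*The components of $G[U_3]$ are small.* Both $U_2$ and $\mathcal F$ are determined by $G[V_0]$. Condition on this graph, and suppose that $\mathcal F$ holds. The set

$$Y=\{u:H^3<w_u\le e^{H/\ell^3}\}$$

has weight $(1+o(1))W/\ell^3$, and its edges have not been revealed.

For $J\subseteq U_2$, each $u\in Y$ is independently a private neighbor of some member of $J$ with probability at least

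$$\frac{w_uw(J)}W\,e^{-w_uw(U_2)/W}\ge\frac{w_uw(J)}{eW}.$$

The expected number of such $u$ is at least $w(J)/(3\ell^3)$. If all weights in $J$ exceed $\ell^5$, then $J\subseteq U_3$ forces this number to be at most $w(J)/\ell^4$. That has probability at most $e^{-w(J)/(24\ell^3)}$.

So Lemma 3 applies to $U_3$ and $\mathcal F$, with $f_v=1$ if $w_v\le\ell^5$ and $f_v=e^{-w_v/(24\ell^3)}$ otherwise. Take $\zeta=\ell^{-5}$ and $1+\sigma=\sqrt H$. Then $f_ue^{\zeta w_u}\le e$, and the left side of (6) is at most $4e\ell/\sqrt H\le\zeta$. Since $H^{(1-m)/2}=n^{-3/2+o(1)}$, w.h.p. every component of $G[U_3]$ has size below $m$.

Also, w.h.p. no set of $j\le m$ members of $V_0$ spans $2j$ edges. The expected number of such sets is at most $\sum_{j\le m}n^j(j^2H^5/n)^{2j}=o(1)$.

*The dynamics.* Fix a network with all these properties, and let $\xi=\delta^m(1-\beta)^{2m}$. Suppose everyone outside a set $U\subseteq V_0$ is permanently silent. At each step, a component of $G[U]$ of size below $m$ becomes entirely healthy with probability at least $\xi$, and it then stays healthy. All such components clear within $\lceil3\xi^{-1}\log n\rceil$ steps, except with probability $n^{-2}$.

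Now Lemma 1 silences $V\setminus V_0$, and then $V_0\setminus U_1$. The small components that make up $U_1\setminus U_2$ clear. Lemma 1 silences $U_2\setminus U_3$, and the components of $G[U_3]$ clear. Finally, the remaining infected individuals heal.

Each of these six stages fails with probability at most $n^{-2}$. Since $t_K=(\log n)^{O(1)}$ and $\xi^{-1}=e^{O(H/\ell)}$, the time bound follows. None of the constants depends on $c_1$. ∎

## Appendix D. Network structure for persistence

In Appendices D–F we fix $L>1$ and $\kappa>1/p_*$, and put $K=\kappa\ell$. Individuals are initially infected independently with probability $\ell^{-1/2}$, independently of $G$. Choose constants

$$0<p<p_*,\qquad 0<b_0<b_1<\kappa,\qquad p(b_1-b_0)>1.$$

Put $N=n/H$ and $M=Ne^{-\sqrt\ell}$. We distinguish three kinds of individuals.

- A *carrier* has weight in $(b_0H,b_1H]$. The set $\mathcal C$ of carriers has size $\Theta(N)$.
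- A *hub* has weight above $He^{\sqrt\ell}$. There are at most $M$ hubs.
- A *reliable* individual lies in $V_1=\{v:w_v\le2\kappa H\}$ and has at most $K-\ell^{3/4}$ neighbors that are not hubs.

W.h.p. the initially infected individuals of weight at most $H/\ell^2$ have total weight $(1+o(1))n\sqrt\ell$, and the initially healthy ones form a set $S$ as in Lemma 2. Condition on such an initial state and define

$$U=\{v:w_v\le b_1H\}\cup\{v\in V_0:X_v\le K\}.$$

On $\mathcal E$, two applications of Lemma 1(i) show that **everyone outside $U$ is silent at all times**.

We first show that the carriers expand. The proof uses the standard device of exposing the edges in two rounds.

**Lemma 4.** *For each sufficiently large fixed integer $d$ there is $\rho>0$ such that, with $Q=2(d+1)p^{-d}$, the following holds w.h.p. There is $\Lambda\subseteq\mathcal C$ with $|\Lambda|\ge Q\rho N$ such that, for every $B\subseteq\Lambda$ with $|B|\ge\rho N$, at least $Q\rho N$ members of $\Lambda$ are within distance $d$ of $B$ in $G[\mathcal C]$.*

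*Proof.* Constants in this proof do not depend on $d$. Put $x_v=w_v/H$, so that $\sum_{v\in\mathcal C}x_v^2=(b_1-b_0+o(1))N$. Choose $\eta>0$ and $\mu$ with

$$1/p<\mu<(1-\eta)(b_1-b_0).$$

Write $G[\mathcal C]$ as the union of independent graphs $G'$ and $G''$ with edge probabilities $1-e^{-(1-\eta)x_ux_v/N}$ and $1-e^{-\eta x_ux_v/N}$.

Explore $G'$ breadth-first from a fixed set, and let $D_j$ be the sum of $x_v$ over layer $j$. Suppose at most $\theta N$ individuals have been reached so far. Given the exploration, $D_{j+1}$ is a sum of independent bounded variables with mean

$$\sum_{v\text{ unreached}}x_v\big(1-e^{-(1-\eta)x_vD_j/N}\big)\ge(1-O(\theta)-o(1))(1-\eta)(b_1-b_0)D_j.$$

For a small fixed $\theta>0$, we therefore have the conditional bound

$$\mathbb P(D_{j+1}<\mu D_j)\le e^{-cD_j}.\tag{7}$$

Start from a fixed set of $\lceil N/d^4\rceil$ carriers. By (7), w.h.p. more than $\theta N$ individuals are reached within $r=O(\log d)$ layers. Assign each to a nearest starting point. Split each resulting class into groups of size $d^3$, discarding the remainder, and let $\Lambda$ contain one representative of each group. Then $|\Lambda|\ge\theta N/(2d^3)$. The groups are disjoint, and each lies within distance $2r$ of its representative.

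Set $\rho=\mu^{2r+1-d}$ and $m=\lceil\rho N\rceil$. There are $e^{O(dm)}$ sets of $m$ carriers. By (7) and a union bound, w.h.p. the explorations from all these sets satisfy $D_{j+1}\ge\mu D_j$ whenever $j\le d$, $D_j\ge d^2m$, and at most $\theta N$ individuals have been reached.

Let $B\subseteq\Lambda$ have size $m$. Its groups show that $D_j\ge b_0d^3m/(2r+1)\ge d^2m$ for some $j\le2r$. More than $\theta N$ individuals must then be within distance $d-1$ of $B$. Otherwise $D_{d-1}\ge\mu^{d-1-2r}d^2m\ge d^2N$, which is impossible.

Now reveal $G''$. Each member of $\Lambda$ outside this ball is independently joined to it with probability bounded below. Thus $\Omega(N/d^3)$ members of $\Lambda$ are within distance $d$ of $B$, except with probability $e^{-\Omega(N/d^3)}$. Since $\rho=d^{O(1)}\mu^{-d}$, this holds w.h.p. for all $B$ at once. Finally, $p\mu>1$ gives $Q\rho=o(d^{-3})$ as $d\to\infty$. ∎

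Fix such a $d$ with $dp_0>1$. For a carrier $y$, let its *region* $\mathcal R_y$ be the ball of radius $d+3$ around $y$ in $G[U]$. Until the end of Appendix E, distances are measured in $G[U]$, and a *leaf* is a vertex of degree one in $G[U]$. A neighbor $u\in U$ of $v$ is *simple* if all neighbors of $u$ in $U\setminus\{v\}$ are leaves.

Call $y$ *regular* if the following hold.

- **(R1)** Every member of $\mathcal R_y$ is reliable.
- **(R2)** Everyone within distance $d$ of $y$ has at most $\sqrt{\log\ell}$ non-simple neighbors in $U$.
- **(R3)** Every carrier within distance $d$ of $y$ is adjacent to at least $\sqrt\ell$ leaves.
- **(R4)** Some neighbor of $y$ in $U$ is initially infected.

**Lemma 5.** *W.h.p. all but $o(N)$ carriers are regular.*

*Proof.* By Markov's inequality, it suffices to show that each carrier $y$ is regular with probability $1-o(1)$, uniformly in $y$.

For $u\ne y$, consider the paths $\mathcal P$ from $y$ to $u$ of length at most $d+3$ whose inner vertices lie in $V_1$. Since $\sum_{v\in V_1}w_v^2/W=O(1)$,

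$$\sum_{\mathcal P}\pi(\mathcal P)=O(w_u/n).\tag{8}$$

For (R1), fix a small $\eta>0$. An individual $u$ with $w_u\le(\kappa-\eta)H$ has on average at most $(\kappa-\eta+o(1))\ell$ non-hub neighbors. Even given a path ending at $u$, it is unreliable with probability $e^{-\Omega(\ell)}$. In particular, $y$ is reliable w.h.p.

If another member of $\mathcal R_y$ is unreliable, a closest one is the endpoint $u$ of a path in (8). If $w_u\ge(\kappa+\eta)H$, then $u\in U$ requires $X_u\le K$. On $\mathcal E$ this costs a factor $e^{-\Omega(\ell)}$, by Lemma 2(ii). Summing (8) over small, large and intermediate weights bounds the failure probability by

$$o(1)+O(\ell)e^{-\Omega(\ell)}+O\Big(\log\frac{\kappa+\eta}{\kappa-\eta}\Big).$$

Let $n\to\infty$ and then $\eta\to0$.

For (R2), the ball of radius $d+3$ around $y$ in $G[V_1]$ contains a cycle with probability at most $H^{O(1)}/n$. Suppose that it is a tree, rooted at $y$, and that (R1) holds. A non-simple neighbor is then either a parent or an individual with a grandchild.

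Given the path to $u$, the probability that $u$ has a grandchild is at most

$$\sum_{z\in V_1}\frac{w_uw_z}W\min\Big(1,\frac{2\ell w_z}H\Big)=O\Big(\frac{w_u\log\ell}H\Big).$$

By (5) and (8), the expected number of individuals with a grandchild is at most

$$1+O\Big(\sum_{u\in V_1}\frac{w_u}n\min\Big(1,\frac{w_u\log\ell}H\Big)\Big)=O(\log\log\ell).$$

Markov's inequality gives (R2).

For (R3), the individuals counted by $X_u$ lie in $U$, and they are leaves if $u\in U$. By Lemma 2(ii) and (8), the probability that $\mathcal E$ holds and some carrier $u$ within distance $d$ has $X_u<\sqrt\ell$ is $e^{-\Omega(\ell)}$.

Finally, the initially infected members of $U$ of weight at most $H/\ell^2$ have total weight $(1+o(1))n\sqrt\ell$. So (R4) fails with probability $e^{-\Omega(\sqrt\ell)}$. ∎

Call a set $Z$ of hubs *light* if $w(Z)\le n\ell^{2/3}$, and *heavy* otherwise. A *$Z$-sentinel* is a reliable individual with at least one but fewer than $\ell^{3/4}$ neighbors in $Z$.

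**Lemma 6.** *W.h.p. the following hold simultaneously for all sets $Z$ of hubs.*

*(i) If $Z$ is light, at most $M$ members of $V_1$ have $\ell^{3/4}$ or more neighbors in $Z$.*

*(ii) If $Z$ is heavy, all but $o(N)$ carriers are regular and adjacent to a $Z$-sentinel in $U$. The error term is uniform in $Z$.*

*Proof.* There are at most $2^M$ sets $Z$.

If $Z$ is light, an individual $v\in V_1$ has on average at most $\ell^{2/3}w_v/H$ neighbors in $Z$. It has $\ell^{3/4}$ or more with probability at most

$$\big(e\ell^{-1/12}w_v/H\big)^{\ell^{3/4}}\le(w_v/H)\,e^{-\ell^{3/4}}.$$

These events are independent, and their probabilities sum to $o(M)$. More than $M$ of them occur with probability at most $4^{-M}$. This proves (i).

If $Z$ is heavy, consider the individuals $u$ with

$$\ell^{1/4}<w_uw(Z)/W\le\ell^{1/2}.$$

Each has weight at most $H\ell^{-1/6}$, so it lies in $U$ and is not a carrier. Their total weight is $(\tfrac14+o(1))n\log\ell$. Each independently has at least one but fewer than $\ell^{3/4}$ neighbors in $Z$, with probability $1-o(1)$. Except with probability $e^{-\Omega(N)}$, those that do form a set $Y$ with $w(Y)\ge\tfrac18n\log\ell$.

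Given such a $Y$, each carrier independently has no neighbor in $Y$ with probability at most $\ell^{-b_0/8}$. The number of these carriers exceeds $2\ell^{-b_0/8}|\mathcal C|$ with probability $\exp(-\Omega(N\ell^{-b_0/8}))$. Both failure probabilities are $o(2^{-M})$.

A neighbor in $Y$ of a regular carrier is reliable by (R1), and hence is a $Z$-sentinel. Lemma 5 completes the proof. ∎

## Appendix E. Local transmission

Fix a network and initial state for which $\mathcal E$ and the conclusions of Lemmas 4–6 hold. Let $r_v(t)$ count the infected neighbors of $v$ in $U$. Put

$$h=\min\{\delta,(1-\beta)^L\},\qquad \tau=\lceil\ell^{1/10}\rceil.$$

A process on the region of a regular carrier $y$ is *admissible* if, given the past, its coordinates are updated independently and obey two rules.

1. An infected individual heals with probability $\delta$. A healthy one stays healthy with probability at least $h$.
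2. A healthy $v$ within distance $d+2$ of $y$ is infected with probability $1-(1-\beta)^{r_v}$ if $r_v<L$, and with probability $0$ if $r_v>L$.

The epidemic always obeys the first rule. Indeed, a healthy individual with $a_v>0$ has load at most $L$, and $1-\beta x\ge(1-\beta)^x$ on $[0,1]$. It obeys the second rule at each step in which all infected members of $\mathcal R_y$ play $1$, because the load of $v$ is then $r_v$.

**Lemma 7.** *The constant $C$ in (3) can be chosen so that the following holds for large $n$. Consider an admissible process on $\mathcal R_y$, condition on its history up to a stopping time $t$, and let $u,v$ be within distance $d$ of $y$.*

*(i) If $v$ is infected at time $t$ or $r_v(t)\ge1$, then $v$ is infected at some time in $(t,t+\tau]$ with probability at least $p_0-o(1)$.*

*(ii) If $u$ is a carrier infected at time $t$, and $v$ is equal or adjacent to $u$, this probability is at least $p_*-o(1)\ge p$.*

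*Proof.* Put $\tau_0=\lceil\ell^{1/20}\rceil$.

*Step 1: with probability $1-o(1)$, within $\tau_0$ steps either $v$ is infected or $r_v=0$.*

Stop the process if $v$ is infected, and count this as a success. Consider the star formed by a simple neighbor $z$ of $v$ and the other neighbors of $z$ in $U$. By (R1), there are at most $K$ such stars, each with at most $K$ leaves.

After one step, $z$ is healthy with probability at least $h$. It then stays healthy while more than $L$ of its leaves are infected, and no leaf is newly infected in that period. With probability at least $1/2$, the number of infected leaves falls to at most $L$ within $O(\log\ell)$ steps. At the following step, the whole star is healthy with probability at least $h^{L+1}$. It stays healthy as long as $v$ does.

Thus a star clears with probability at least $h^{L+2}/2$ in each block of $O(\log\ell)$ steps. After $\lceil\log^2\ell\rceil$ blocks, all the stars have cleared with probability $1-o(1)$. At each later step, (R2) shows that the remaining neighbors of $v$ in $U$ all become healthy with probability at least $h^{\sqrt{\log\ell}}=\ell^{-o(1)}$. This proves Step 1.

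*Step 2: proof of (i).* If $v$ is infected, it remains so for one step with probability $1-\delta\ge p_0$. Suppose it is healthy, and let $T=\beta/(\beta+\delta-\beta\delta)$. Then $p_0=(1-\delta)T$ and $T=\beta+(1-\beta)p_0$. Define

$$\phi(0)=0,\qquad\phi(1)=T,\qquad\phi(r)=p_0\quad(r\ge2).$$

If $r_v=r\ge1$, its next value is $Y+A$. Here $Y\sim{\rm Bin}(r,1-\delta)$, and $A\ge0$ counts new infections. These two variables and the update of $v$ are independent. When $A\ge1$ we have $\phi(Y+A)\ge p_0$. Also,

$$\mathbb E\phi(Y)-p_0=(T-p_0)\,r(1-\delta)\delta^{r-1}-p_0\delta^r=(r-1)p_0\delta^r\ge0.$$

Hence $\mathbb E\phi(Y+A)\ge p_0$.

Let $\Phi=1$ if $v$ is infected, and $\Phi=\phi(r_v)$ otherwise. From $r_v\ge2$, the next value of $\Phi$ has mean at least $p_0$. From $r_v=1<L$, it has mean at least $\beta+(1-\beta)p_0=T$. So $\Phi$ is a submartingale until $v$ is infected or $r_v=0$. Optional stopping and Step 1 prove (i).

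*Step 3: if $v$ is healthy and $r_v\ge L$, it is infected within $\tau_0+1$ steps, except with probability $\epsilon=O(L^{-1/2})+o(1)$.*

In this step and the next we may assume $L\ge4$, since otherwise $p_*=p_0$. Implied constants depend only on $\beta$ and $\delta$.

Let $j=\lfloor\sqrt L\rfloor$. For $r\ge L$ and $0\le i<j$,

$$\frac{\mathbb P(Y=i)}{\mathbb P(Y=i+1)}=\frac{(i+1)\delta}{(r-i)(1-\delta)}\le\epsilon_0:=\frac{j\delta}{(L-j)(1-\delta)}.$$

Conditioning on $A$ and summing gives

$$\mathbb P(Y+A<j)\le\epsilon_0\,\mathbb P(Y+A<L).$$

Stop when $v$ is infected or $r_v<L$. By Step 1, this happens within $\tau_0$ steps with probability $1-o(1)$. Summing the last inequality over time shows that we stop with $r_v<j$ with probability at most $\epsilon_0$. If we stop with $v$ healthy and $j\le r_v<L$, the next step infects $v$ except with probability at most $(1-\beta)^j$. This proves Step 3.

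*Step 4: proof of (ii).* Suppose $u$ is infected. Each of its leaves is independently infected after one step with probability at least $\min(\beta,1-\delta)$. By (R3), $r_u\ge L$ at that time with probability $1-o(1)$. Step 3, applied to $u$, shows that $u$ is infected at one of the next $\tau_0+2$ times, except with probability $\epsilon+o(1)$. This settles the case $v=u$.

Let $J=\lceil L^{1/4}\rceil$. By repetition, $u$ is infected at $J$ distinct times in $(t,t+J(\tau_0+2)]$, except with probability $J\epsilon+o(1)$. If $v$ is ever healthy with $r_v\ge L$ in this interval, apply Step 3 at the first such time. Each time $u$ is infected while $v$ is healthy with $r_v<L$, the next step infects $v$ with probability at least $\beta$.

The total failure probability is therefore at most

$$(J+1)\epsilon+(1-\beta)^J+o(1)\le CL^{-1/4}+o(1).$$

The time used is at most $(J+1)(\tau_0+2)\le\tau$. Together with (i), this proves (ii). ∎

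We now transfer these estimates to an arbitrary equilibrium play. Let $Z_t$ be the set of healthy hubs with $a_v(t)>0$. Call the time $t$ *quiet* if $Z_t$ is light.

An infected reliable individual with fewer than $\ell^{3/4}$ neighbors in $Z_t$ has load below $K$, and so plays $1$. This has two consequences.

- **(Q1)** At a quiet time, all but at most $M$ infected reliable individuals play $1$, by Lemma 6(i).
- **(Q2)** If, for every heavy $Z$, more than $LM$ of the $Z$-sentinels are infected at time $t$, then $t$ is quiet.

To see (Q2), note that each infected $Z_t$-sentinel contributes at least $1$ to the total load of $Z_t$. That total is at most $LM$, since each member of $Z_t$ has load at most $L$.

**Lemma 8.** *Fix $t<t'\le t+\ell$ and a set $\mathcal Y$ of regular carriers. For $y\in\mathcal Y$, let $F_y\in[-1,1]$ be a function of the states in $\mathcal R_y$ during $[t,t']$. Suppose $\mathbb EF_y\ge0$ for every admissible process on $\mathcal R_y$, from every state at time $t$. Then, under every equilibrium play,*

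$$\mathbb P\Big(\text{all times in }[t,t')\text{ are quiet and }\sum_{y\in\mathcal Y}F_y<-Ne^{-\ell^{1/4}}\Big)\le\exp\big(-Ne^{-3\ell^{1/4}}\big).$$

*Proof.* Set $\Psi_y(t')=F_y$. Going backward, let $\Psi_y(i)$ be the minimum expectation of $\Psi_y(i+1)$ over all admissible updates, given the states in $\mathcal R_y$ during $[t,i]$. This is a function of those states, with values in $[-1,1]$. The minimizing updates define an admissible process, so $\Psi_y(t)\ge0$.

Reliable individuals have at most $K$ reliable neighbors. By (R1), each region therefore has $\ell^{O(1)}$ members, and each individual lies in $\ell^{O(1)}$ regions. By (Q1), at a quiet time the actual update is admissible in all but $M\ell^{O(1)}$ regions. So the conditional mean increment of $\sum_y\Psi_y$ is at least $-M\ell^{O(1)}$.

McDiarmid's inequality [11] states that if a function of independent variables changes by at most $g_i$ when variable $i$ changes, then it falls $x$ below its mean with probability at most $\exp(-2x^2/\sum g_i^2)$. Given the past, our increment depends on $N\ell^{O(1)}$ independent updates, each with effect $\ell^{O(1)}$. At a quiet time it is therefore below $-Ne^{-\ell^{1/4}}/\ell$ with probability at most

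$$\exp\big(-Ne^{-2\ell^{1/4}}\ell^{-O(1)}\big).$$

A union bound over the at most $\ell$ steps finishes the proof. ∎

## Appendix F. Persistence bound, scale-free

**Theorem 3.** *Fix $\beta,\delta\in(0,1)$, $0<c_1<c_0$ and $\kappa>1/p_*$. Let $c_2=c_0/(\kappa\log\log n)$, and infect individuals initially with probability $(\log\log n)^{-1/2}$, independently of each other and of $G_n$. W.h.p. the network and initial state have the following property. Under every equilibrium play, the disease survives for at least $\exp(n/(\log n)^{1+o(1)})$ steps with probability $1-o(1)$.*

*Proof.* Call a time $t$ *rich* if at least $\rho N$ members of $\Lambda$ are infected at some time in $[t,t+\tau)$. We show that, with probability $1-o(1)$, the following hold for all $t\le e^M$.

- **(a)** If $t$ is rich and all times in $[t,t+(d+1)\tau)$ are quiet, then some time in $(t,t+(d+1)\tau]$ is rich.
- **(b)** If $t$ is rich, $t+2\tau\le t'\le t+(d+3)\tau$, and all times in $[t,t')$ are quiet, then $t'$ is quiet.
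- **(c)** All times in $[0,2\tau]$ are quiet, and time $1$ is rich.

We will apply Lemma 8 a total of $e^{O(M)}$ times. Since $M=o(Ne^{-3\ell^{1/4}})$, with probability $1-o(1)$ none of its exceptional events occurs.

*Proof of (a).* For regular $y\in\Lambda$, let $E_y$ be the event that some carrier within distance $d$ of $y$ in $G[\mathcal C]$ is infected during $[t,t+\tau)$. Put

$$F_y=\mathbf 1\{y\text{ is infected at some time in }(t,t+(d+1)\tau]\}-p^d\,\mathbf 1_{E_y}.$$

At the first time that witnesses $E_y$, choose a path of at most $d$ edges in $G[\mathcal C]$ from an infected carrier to $y$. Apply Lemma 7(ii) successively along its edges, or once with $u=v=y$ if the path has no edges. This gives $\mathbb EF_y\ge0$ for every admissible process.

If $t$ is rich, Lemmas 4 and 5 show that $E_y$ occurs for at least $Q\rho N-o(N)$ regular $y\in\Lambda$. By Lemma 8, at least

$$p^dQ\rho N-o(N)\ge(d+1)\rho N$$

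members of $\Lambda$ are infected during $(t,t+(d+1)\tau]$. Split this interval into $d+1$ intervals of length $\tau$. The first time in one of them is rich.

*Proof of (b).* Fix a heavy set $Z$. For each regular $y\in\Lambda$ adjacent to a $Z$-sentinel in $U$, choose one such sentinel $u_y$. Let

$$q=\tfrac12p_0(1-\delta)^{(d+3)\tau}=e^{-O(\ell^{1/10})},$$

and put

$$F_y=\mathbf 1\{u_y\text{ is infected at }t'\}-q\,\mathbf 1\{y\text{ is infected at some time in }[t,t+\tau)\}.$$

In an admissible process, once $y$ is infected in $[t,t+\tau)$, Lemma 7(i) shows that $u_y$ is infected before time $t+2\tau$ with probability at least $p_0/2$. It then stays infected until $t'$ with probability at least $(1-\delta)^{(d+3)\tau}$. Hence $\mathbb EF_y\ge0$.

A sentinel is adjacent to at most $K$ carriers. Under the hypotheses of (b), Lemmas 6(ii) and 8 therefore give at least

$$\frac{q\rho N/2-Ne^{-\ell^{1/4}}}K>LM$$

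infected $Z$-sentinels at time $t'$. This holds for every heavy $Z$, so (Q2) proves (b).

*Proof of (c).* By Lemma 6(ii), w.h.p. every heavy $Z$ has $\Omega(N/K)$ sentinels. This property depends on the network alone. Given the network, each individual is infected throughout $[0,2\tau]$ independently with probability $\ell^{-1/2}(1-\delta)^{2\tau}$.

By the Chernoff bound, more than $LM$ of the $Z$-sentinels are infected throughout this interval, except with probability $\exp(-Ne^{-O(\ell^{1/10})})=o(2^{-M})$. The resulting event for all heavy $Z$ involves only the initial state and the first healing times of the initially infected, whose law does not depend on the play. By Markov's inequality, w.h.p. it has conditional probability $1-o(1)$ given the network and initial state. By (Q2), all times in $[0,2\tau]$ are then quiet.

For regular $y\in\Lambda$, take

$$F_y=\mathbf 1\{y\text{ is infected at some time in }[1,\tau]\}-\tfrac12p_0\,\mathbf 1\{r_y(0)\ge1\}.$$

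By Lemmas 7(i) and 8 and (R4), at least $p_0|\Lambda|/2-o(N)$ members of $\Lambda$ are infected during $[1,\tau]$. This exceeds $\rho N$ because $dp_0>1$. So time $1$ is rich.

*Induction.* Suppose $t\le e^M$ is rich and all times before $t+2\tau$ are quiet. By (c), this holds for $t=1$. Repeated use of (b) shows that all times up to $t+(d+3)\tau$ are quiet. By (a), there is then a later rich time with the same property.

We eventually reach a rich time beyond $e^M$, so the disease survives that long. Finally, $M=n/(\log n)^{1+o(1)}$. ∎

## Appendix G. Critical empathy

Define $c_2^*(G;c_1)$ as in Section 2.2, but with $c_1$ held fixed.

**Corollary 1.** *Fix $\beta,\delta\in(0,1)$ and $c_0>0$. Then $c_2^*(G_n)\log\log n/c_0\to1$ in probability. For fixed $c_1\in(0,c_0)$ and $\epsilon>0$, w.h.p.*

$$p_*-\epsilon\le\frac{c_2^*(G_n;c_1)\log\log n}{c_0}\le1+\epsilon.$$

*Proof.* By Theorem 2, $c_0/(\kappa\ell)$ is sufficient w.h.p. for each fixed $\kappa<1$. This gives both upper bounds.

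If $\kappa>1/p_*$, Theorem 3 provides w.h.p. an initial state from which fast eradication fails at $c_2=c_0/(\kappa\ell)$. Neither this value nor any smaller one is then sufficient. This gives the lower bound for fixed $c_1$.

By (3), $p_*\to1$ as $c_1\to0$. Since $c_2^*(G_n)\ge c_2^*(G_n;c_1)$ for every $c_1\in(0,c_0)$, the first claim follows. ∎
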